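# A Note on Fractional Coloring and the Clique LP: A Proof by Counting Chips

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a graph class that is closed under replacing a vertex by a (possibly empty) clique. Chalermsook and Vaz proved that the supremum of $\chi_f(G)/\omega(G)$ over the class equals the worst integrality gap of the clique LP for Maximum Weight Independent Set. They also gave reductions between LP rounding and fractional coloring that lose a factor $1+\epsilon$. This note gives a short, self-contained proof of their theorem, including its algorithmic statements. To pass from rounding to coloring, we stack chips on the vertices and count the total height of the chips in two ways. This count replaces both LP duality and the analysis of multiplicative weights.

*Keywords:* Fractional coloring, integrality gap, double counting.

## 1 Introduction

An instance of Maximum Weight Independent Set (MWIS) consists of a graph $G=(V,E)$ and weights $w:V\to\mathbb{R}_{\ge0}$. Writing $w(S)=\sum_{v\in S}w(v)$, the problem asks for the largest value $\alpha(G,w)$ of $w(I)$ over independent sets $I$. Its clique relaxation is

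$$\text{(LP)}\qquad \max\ w\cdot x\quad\text{s.t.}\quad x\ge 0,\quad \sum_{v\in C}x_v\le1\ \text{ for every clique } C \text{ of } G.$$

We call the optimum $\mathsf{LP}(G,w)$, so that the integrality gap is $\mathsf{LP}(G,w)/\alpha(G,w)$.

A *fractional coloring* gives each independent set $I$ a value $\sigma(I)\in[0,1]$, so that $\sum_{I\ni v}\sigma(I)\ge1$ at every vertex $v$. Its *size* is $\sum_I\sigma(I)$. The least possible size is $\chi_f(G)$, and $\omega(G)$ denotes the clique number.

A *clique replacement* substitutes for a vertex $v$ a clique of $\ell\ge0$ copies of $v$, each adjacent to all the former neighbors of $v$. The value $\ell=0$ is also used in the proof in [3], and the remark at the end shows that it is needed. Below, "polynomial" means polynomial in the input size and $1/\epsilon$.

**Theorem 1.1 (Chalermsook and Vaz [3])** *Let $\mathcal G$ be a class closed under clique replacement, and let $\gamma$ be a positive function. Let $G\in\mathcal G$ have $n\ge1$ vertices, and let $\epsilon>0$.*

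- *Suppose that $\chi_f(H)\le\gamma(|V(H)|)\,\omega(H)$ for all $H\in\mathcal G$. Then for every $w$ there is an $N$ with $\mathsf{LP}(G,w)\le\gamma(N)\,\alpha(G,w)$.*

  *Moreover, from any feasible $x\neq0$ one can build in polynomial time a graph $H\in\mathcal G$ on $N\le n\lceil n/\epsilon\rceil$ vertices with the following property. Given a fractional coloring of $H$ with polynomial support and size at most $\gamma(N)\omega(H)$, one can find in polynomial time an independent set of $G$ of weight at least $w\cdot x/((1+\epsilon)\gamma(N))$. For optimal $x$, this is a $(1+\epsilon)\gamma(N)$-approximation for MWIS.*

- *Suppose that $\mathsf{LP}(G,w)\le\gamma(n)\,\alpha(G,w)$ for all $w$. Then $\chi_f(G)\le\gamma(n)\,\omega(G)$.*

  *Moreover, suppose that a polynomial-time rounding algorithm finds, for each $w$, an independent set of weight at least $\mathsf{LP}(G,w)/\gamma(n)$. Then a fractional coloring of size at most $(1+\epsilon)\gamma(n)\omega(G)$ can be computed in polynomial time.*

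Taking $\gamma$ constant gives the equality stated in the abstract. That equality also follows from Gerke and McDiarmid's polyhedral description of the imperfection ratio [6].

The first statement is an averaging argument. We use the construction of [3] with the clique sizes rounded up. One inequality then gives both the exact bound and the bound with $N=O(n^2/\epsilon)$, whose proof is omitted in [3].

The work lies in the second statement, where heavy independent sets must be combined into a coloring. Existence is usually derived from LP duality or a separation argument (see, e.g., [4, Lemma 3.1]), and an algorithm needs a further tool:

- Carr and Vempala [2] use the ellipsoid method.
- Kraft, Fadaei and Bichler [7] repeatedly project onto line segments and solve a recurrence for the Euclidean error.
- The proof in [3] quotes the convergence theorem for multiplicative weights [1], a method also used in [4,5,11]. Written out directly, it needs exponential weights, estimates for the exponential and the logarithm, and a step size balanced against the number of iterations.

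Our proof obtains existence and the algorithm together from one double count. It has one integer parameter, changes weights only by $\pm1$, and uses no duality, convexity or analytic inequality. The gain is in simplicity and not in speed: for $k=\gamma(n)\omega(G)$ and $\epsilon\le1$, we make $O(kn^2/\epsilon^2)$ calls to the rounding algorithm, whereas multiplicative weights makes $O(k\log n/\epsilon^2)$.

The procedure has close relatives in queueing theory. Using queue lengths as weights is the max-weight rule of Tassiulas and Ephremides [10]; see [8] for approximate versions and [9] for admitting arrivals according to a backlog threshold. Those works estimate the drift of a quadratic potential, and our total height is a discrete form of that potential. What we add is the observation that, with stacks in place of queues, each chip carries a fixed share of the potential, so the drift estimate becomes a count. Covering the leftover demand by singletons also appears in [7].

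## 2 The Equivalence

**Fractional Coloring $\Longrightarrow$ LP Gap:** Let $x\ne0$ be feasible and let $q$ be a positive integer. Form $H\in\mathcal G$ by replacing each vertex $v$ with a clique of $\lceil qx_v\rceil$ copies, each of weight $w(v)$. Since $x_v\le1$, this graph has $N\le qn$ vertices. A clique of $H$ consists of copies of the vertices of some clique $C$ of $G$, so it has at most $\sum_{v\in C}\lceil qx_v\rceil$ vertices. Thus $\omega(H)\le q+n$, and $\omega(H)\le q$ if $qx$ is integral.

Let $\sigma$ be a fractional coloring of $H$ of size at most $\gamma(N)\omega(H)$, and let $J$ be a heaviest set in its support. Then

$$q\,(w\cdot x)\ \le\ w(V(H))\ \le\ \sum_I\sigma(I)\,w(I)\ \le\ \gamma(N)\,\omega(H)\,w(J).\tag{1}$$

The set $J$ contains at most one copy of each vertex, so its originals form an independent set of $G$ of weight $w(J)$.

For the algorithm, take $q=\lceil n/\epsilon\rceil$. Then $\omega(H)\le(1+\epsilon)q$, and (1) is the required guarantee.

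For the exact bound we may assume $w\neq0$. Take $x$ to be an optimal vertex of the feasible polytope. It is rational because the constraints have integer coefficients. If $q$ is a common denominator of its entries, then $\omega(H)\le q$, and (1) gives $\mathsf{LP}(G,w)\le\gamma(N)\alpha(G,w)$. $\square$

**LP Gap $\Longrightarrow$ Coloring:** Fix $k\ge1$. Suppose that an oracle returns, for any $w:V\to\mathbb Z_{\ge0}$, an independent set $I$ with $w(I)\ge w(V)/k$.

Keep a stack of chips on each vertex, initially empty, and let $w(v)$ be the current number of chips on $v$. Choose a positive integer $M$ and play $M^2$ rounds, each with two steps:

(i) Put one new chip on top of every stack.

(ii) While $w(V)>M$, call the oracle on $w$ to get a set $I$, remove the top chip from each nonempty stack in $I$, and give the removed chips one new color.

At the end at most $M$ chips remain. Give each of them a color of its own.

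**Lemma 2.1** *The procedure stops after at most $nM^2$ oracle calls and yields a fractional coloring of $G$ of size at most $\left(1+\frac{n+1}{M}\right)k$.*

*Proof.* The *height* of a chip is its position in its stack, the bottom chip having height $1$. It is fixed when the chip is placed. At any moment, the top chips on a set $S$ of vertices have total height exactly $w(S)$.

Every round starts with at most $M$ chips, so the chips placed in step (i) have total height $w(V)\le M+n$. All the chips ever placed therefore have total height at most $M^2(M+n)$. On the other hand, every call removes chips of total height $w(I)>M/k$. Hence the number $T$ of calls satisfies

$$T\cdot\frac Mk\ \le\ M^2(M+n).$$

Every call removes at least one chip, so also $T\le nM^2$.

Each color appears on an independent set of vertices, and the $M^2$ chips of each vertex get distinct colors. Let every color contribute $1/M^2$ to the value of its set. This covers each vertex exactly once, so it is a fractional coloring. Its size is at most

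$$\frac{T+M}{M^2}\ \le\ \frac{k(M+n)+1}{M}\ \le\ \Big(1+\frac{n+1}{M}\Big)k.\qquad\square$$

To finish the proof of Theorem 1.1, put $k=\gamma(n)\omega(G)$. The constant vector $1/\omega(G)$ is feasible for (LP), so

$$\mathsf{LP}(G,w)/\gamma(n)\ \ge\ w(V)/k\qquad\text{for all } w.$$

By the hypothesis, a maximum weight independent set thus has weight at least $w(V)/k$. In particular $k\ge1$, and such sets can serve as the oracle's answers. Letting $M\to\infty$ in Lemma 2.1 gives $\chi_f(G)\le k$.

The rounding algorithm, when given, is also a valid oracle.[^1] With $M=\lceil(n+1)/\epsilon\rceil$ we obtain size at most $(1+\epsilon)k$. There are at most $nM^2$ calls, all on integer weights at most $M+n$, so the running time is polynomial. $\square$

[^1]: The same holds if a rounding algorithm is understood to take a feasible $x$ as input and return weight at least $w\cdot x/\gamma(n)$: run it on $x\equiv1/\omega(G)$. If $\omega(G)$ is unknown, run it within its time bound on $x\equiv1/j$ for $j=1,\dots,n$, and keep the heaviest output that is an independent set.

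**Remark.** Only the exact bound in the first statement needs replacements with $\ell=0$. The rounding algorithm works equally well with $\max\{1,\lceil qx_v\rceil\}$ copies of $v$, and the second statement uses no closure property.

Without $\ell=0$, the exact bound can fail. Consider the graphs obtained from the wheel with a $5$-cycle as rim by replacing vertices with nonempty cliques. The part $R$ coming from the rim satisfies $\chi_f(R)\le\frac54\omega(R)$ by [6], and the hub adds the same positive integer to $\chi_f$ and to $\omega$. We may therefore choose $\gamma(N)<5/4$ for every $N$. Yet the wheel with weight $1$ on the rim and $0$ on the hub has integrality gap $5/4$.
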